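# Backtesting Lost-Sales Inventory Policies at the Complexity of a Single Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work bounds the error of backtesting a class Θ of ordering policies on $N$ product histories of length $T$, under lost sales, correlated demand, fluctuating prices and stochastic lead times. Madeka et al. bounded the error per period by a quantity of order $\epsilon_{\rm sup}+\sqrt{\log|\Theta|/N}$, where $\epsilon_{\rm sup}$ is the total variation error made in imputing whole trajectories. Both terms can grow with the horizon, and we improve both. The sampling term becomes $\tilde O(\sqrt{Ld/N})$, where $d$ is the complexity of one period's order rule and $L$ is the window within which orders can overtake each other. This holds for infinite classes and for policies with separate parameters in every period. It is minimax optimal up to logarithms and a factor $L^{o(1)}$. The imputation term becomes a local error that never exceeds $\epsilon_{\rm sup}$ and can be small when $\epsilon_{\rm sup}=1$.

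*Key words:* inventory control, reinforcement learning, sample complexity

## 1 Introduction

A retailer can evaluate an ordering policy without deploying it. When demand, prices, costs and lead times do not react to its orders, it can replay the history of each product under the new policy, and use a forecast to fill in whatever was censored. Policies are trained on the same replay, so the backtest must be accurate for a whole class at once.

Madeka et al. [11, Theorem 3] proved such a guarantee. For $N$ independent products, a finite class Θ and one-period rewards in an interval of length Δ, with probability at least $1-\delta$ every policy is evaluated to within

$$T\Delta\left(\epsilon_{\rm sup}+\sqrt{\frac{\log(2|\Theta|/\delta)}{2N}}\right).\tag{1}$$

The factor $T\Delta$ is the scale of the total reward, but the horizon enters twice more. First, a seasonal policy that selects one of κ rules in each period has $\log|\Theta|=T\log\kappa$, so (1) needs more products than periods. Second, small forecast errors in each period drive the total variation error $\epsilon_{\rm sup}$ to one.

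These losses are not easy to remove, because the system need not forget its past. A unit can stay in stock for most of the horizon, and the price it earns depends on the exact period of its sale. In this work we show that the lost-sales dynamics nevertheless prevent errors from compounding. We assume no mixing, no stationarity and no smoothness of prices.

**Our contributions.**

1. We replace $\log|\Theta|$ by $Ld$, up to logarithms. In the seasonal example, the number of products needed for error ε per period falls from $O(T\log\kappa/\epsilon^2)$ to $\tilde O(L\log\kappa/\epsilon^2)$. If orders do not cross, then $L=1$, however long the lead times are.
2. We replace $\epsilon_{\rm sup}$ by an error that compares trailing averages, one period at a time.
3. We prove a nearly matching lower bound on the sampling term, for every estimator and every $L\le T$. For fixed $d$, a polynomial dependence of the sample size on the horizon can therefore come only from order crossing.
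4. We show that $d$ must be measured on the quantities ordered. Time-varying base-stock policies need $\Omega(T)$ products in this model, even with three possible levels per period.

**Organization.** Section 2 reviews earlier work and Section 3 gives the model. Section 4 proves the upper bounds, first for fully observed and then for censored data. Section 5 proves the lower bounds.

## 2 Related Work

Sinclair et al. [14] give a finite-class bound for decision processes with exogenous inputs, similar to the fully observed case of (1). Andaz et al. [2] apply (1) to more general arrival dynamics. Infinite classes can be treated with vector contraction inequalities [7, 12]. In our notation, the inequality of Foster and Rakhlin [7] gives an error of $\tilde O(\sqrt{Td/N})$ per period, which still contains the horizon.

The closest work is that of Xie, Ma and Xin [18]. They prove a horizon-free error of $O(1/\sqrt N)$ per period for time-varying base-stock levels, with backlogging, a deterministic lead time and constant cost parameters. Our upper bounds concern arbitrary contextual order rules with lost sales, crossing lead times and arbitrary prices. Theorem 4 shows that their base-stock guarantee fails in this setting. Hao et al. [9] evaluate backlogged $(s,S)$ policies uniformly from a single trajectory. Several recent papers [6, 8, 13] study what can be learned from censored sales alone. Like [11], we instead take an imputation model as given.

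Our proofs borrow several ideas. The passage from Rademacher complexity to sup-norm covers is from Srebro et al. [15], as used in [7]. Offset processes are studied by Liang et al. [10], and Proposition 2 rests on a Gaussian inequality closely related to Vitale's [17]. The link between locally decodable codes and slow uniform convergence, which underlies Theorem 3, is due to Briët, Dvir and Gopi [5].

## 3 Problem Formulation

### 3.1 Mathematical Notation

Write $X[s,t]=\sum_{u=s}^tX_u$, with empty sums equal to zero. The $\sigma_i$ are independent uniform signs and the $g_i$ are independent standard Gaussians. The letters $C$ and $c$ without subscripts denote positive universal constants. Suprema over Θ are assumed measurable.

### 3.2 The Decision Process

We use the model of [11]. Product $i\le N$ has an exogenous trajectory $H^i=(D^i_t,v^i_t,p^i_t,c^i_t)_{t=1}^T$. It consists of demands $D^i_t\ge0$, integer lead times $v^i_t\ge1$, prices $p^i_t\in[0,\bar p]$ and costs $c^i_t\in[0,\bar c]$. The *record* $O^i$ contains the product's identity, its covariates and the observed part of $H^i$. The pairs $(H^i,O^i)$ are independent across products and otherwise arbitrary.

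A policy $\theta\in\Theta$ orders $a^i_t=\pi_{\theta,t}(O^i)\in[0,\bar a]$, using the part of the record available at time $t$. As in [11, Theorem 3], orders do not depend on imputed values. Dropping the index $i$, let $A_t=\sum_{k:\,k+v_k=t}a_k$ be the arrivals in period $t$, with a fixed initial inventory added to $A_1$. The available stock, sales and reward are

$$W_t=A_t+(W_{t-1}-D_{t-1})^+,\qquad y_t=\min(W_t,D_t),\qquad R_t=p_ty_t-c_ta_t,$$

where $W_1=A_1$. All one-period rewards, on true and imputed trajectories, lie in an interval of length Δ.

**Assumption 1 (Crossing window).** For an integer $L\ge1$, almost surely $t+v^i_t\le t'+v^i_{t'}$ whenever $t'\ge t+L$.

This holds if lead times are at most $L$, and it always holds with $L=T$.

**Assumption 2 (One-period complexity).** For some $d\ge1$, every period $t$, every $n$ and all records $o_1,\dots,o_n$, with repetitions allowed,

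$$\mathbb E\sup_{\theta}\sum_{k=1}^n\sigma_k\,\pi_{\theta,t}(o_k)\le\bar a\sqrt{dn}.$$

This is the usual condition in supervised learning. Standard bounds give $d=\max(1,\log\kappa)$ when each period has κ possible rules, and $d=O(V)$ when each period's rules have pseudo-dimension $V$. The assumption does not restrict how rules in different periods are combined.

### 3.3 Objective Function

For a discount factor $\gamma\in[0,1]$, put

$$\hat J^i(\theta)=\sum_{t=1}^T\gamma^tR^i_t,\qquad \hat J(\theta)=\frac1N\sum_i\hat J^i(\theta),\qquad J(\theta)=\mathbb E\hat J(\theta).$$

We use two classical properties of the dynamics.

**Proposition 1.** *We have $W_t=\max_{s\le t}(A[s,t]-D[s,t-1])$. If arrivals are increased from $A$ to $A'\ge A$, then $y'_t\ge y_t$ for all $t$, and $\sum_t(y'_t-y_t)\le\sum_t(A'_t-A_t)$.*

**Proof:** Unrolling the recursion gives the formula, which is Lindley's, and hence monotonicity. Total sales equal total arrivals minus the final leftover stock, and the leftover is nondecreasing in the arrivals. ∎

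## 4 Learnability from One-Period Complexity

For a sufficiently large universal constant $C$, define

$$\rho=C(\bar p+\bar c)\,\bar a\,\log^4(2NT)\sqrt{\frac{Ld}{N}},$$

$$\epsilon_{\rm stat}=\min\left\{\rho+\Delta\sqrt{\frac{\log(2/\delta)}{2N}},\ \ \Delta\sqrt{\frac{\log(2|\Theta|/\delta)}{2N}}\right\}.$$

The second entry is the term in (1), and is infinite when Θ is.

### 4.1 Fully Observed Case

**Theorem 1.** *Under Assumptions 1 and 2, both $\mathbb E\sup_\theta(J-\hat J)$ and $\mathbb E\sup_\theta(\hat J-J)$ are at most $T\rho$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_{\theta\in\Theta}|J(\theta)-\hat J(\theta)|\le T\epsilon_{\rm stat}.$$

The proof follows individual units of demand. A unit is sold when the arrivals over some trailing window cover it. At each window length, few bits describe these arrivals approximately. Refining the description changes the status of only a small set of units, and for each such unit the shorter windows need no refinement. This gives a recursion on the accuracy of the description.

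**Proof:** The probability bound follows from the expectation bounds by McDiarmid's inequality, since one product changes each supremum by at most $T\Delta/N$. If the second entry of $\epsilon_{\rm stat}$ is smaller, use Hoeffding's inequality and a union bound, as in [11].

For the expectation bounds, scale quantities so that $\bar a=1$. By symmetrization, each expectation is at most $\frac2N\mathbb E\sup_\theta\sum_i\sigma_i\hat J^i(\theta)$. Fix all trajectories and records. By scalar contraction in each period, purchase costs contribute at most $\bar cT\sqrt{dN}$ to this expected supremum. Signs can be replaced by Gaussians at the cost of a factor $\sqrt{\pi/2}$. It therefore suffices to prove

$$\mathbb E\sup_\theta\sum_ig_i\sum_t\gamma^t\frac{p^i_t}{\bar p}\,y^i_t(\theta)\le CT\log^4(2NT)\sqrt{LdN}.\tag{2}$$

*Step 1: Indexing by deliveries.* For each product, let step 1 deliver the initial inventory. Let steps $2,\dots,T+1$ deliver the orders, sorted by arrival period with ties broken by placement. Orders arriving after period $T$ are included. By Assumption 1, the order placed in period $t$ is delivered at a step $r$ with $|r-t|\le L$. Assign each period to the last step that has arrived by then. Append empty steps until there are $M=2^m\le2T$ in all.

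For the rest of this proof, $A_r$ is the quantity delivered at step $r$, and $D_r$ is the total demand of the periods assigned to it. Lay this demand out chronologically on $(0,D_r]$. The *units* of demand form the set

$$U=\{(r,z):0<z\le D_r\},$$

with Lebesgue measure $|\cdot|$. A unit belonging to period $t$ has weight $q=\gamma^tp_t/\bar p\in[0,1]$. For a weight function $w$, write $w(F)=\int_Fw$. Neither $U$ nor $q$ depends on θ.

No stock arrives in the course of a step. Hence, by Proposition 1, the unit $(r,z)$ is sold if and only if

$$z\le A[s,r]-D[s,r-1]\quad\text{for some }s\le r.$$

Let $F(\theta)$ be the set of unsold units. By the symmetry of $g$, the left side of (2) equals $\mathbb E\sup_\theta\sum_ig_i\,q^i(F^i(\theta))$.

*Step 2: Partitions of the policy class.* A *block of scale $j$*, for $0\le j\le m$, is a dyadic interval $B\subseteq\{1,\dots,M\}$ with $|B|=2^j$ steps. Let $U_B$ be its units, and let $B_j(r)$ be the block of scale $j$ that contains $r$. Put

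$$e_{-1}(r)=r+1,\qquad e_j(r)=\max\{1,\ \min B_j(r)-2^j\},\qquad \Gamma_j(r)=\{s:e_j(r)\le s<e_{j-1}(r)\}.$$

The sets $\Gamma_0(r),\dots,\Gamma_j(r)$ partition $\{e_j(r),\dots,r\}$, and $e_m(r)=1$. Every $s\in\Gamma_j(r)$ satisfies $2^{j-1}\le r-s+1\le2^{j+1}$.

Set $K=8(m+1)$ and $x_l=K^{-l}$. Let $l^*$ be the least $l\ge0$ with $x_l\le N^{-1/2}$. We construct, for each block $B$ of scale $j$, successively finer partitions $\mathcal P_{B,0}=\{\Theta\},\mathcal P_{B,1},\dots,\mathcal P_{B,l^*}$ of Θ with two properties:

- **(P1)** For all $i$, $r\in B$ and $s\in\Gamma_j(r)$, the sum $A^i[s,r]$ varies by at most $x_l(r-s+1)$ on each cell of $\mathcal P_{B,l}$.
- **(P2)** $\log|\mathcal P_{B,l}|\le b/x_l^2$, where $b=CLd\log^2(2NT)$.

For $l=0$ these hold because orders lie in $[0,1]$. For $l\ge1$, regard θ as the function $(i,s,r)\mapsto2^{-j-1}A^i[s,r]$, with the initial inventory omitted. It takes values in $[0,1]$ on at most $NM^2$ points. Across all products, the orders involved are placed in at most $2^{j+1}+2L$ periods.

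Take any $n$ of these points, and let $n_t$ count those that involve the order of period $t$. Then $\sum_tn_t\le2^{j+1}n$. By Assumption 2 and Cauchy–Schwarz, the expected supremum of the signed sum over these points is at most

$$2^{-j-1}\sum_t\sqrt{dn_t}\le2^{-j-1}\sqrt{d\,(2^{j+1}+2L)\,2^{j+1}n}\le\sqrt{2Ldn}.$$

If the points are shattered with margin α, this expectation is at least $n\alpha$. So the fat-shattering dimension at margin α is at most $2Ld/\alpha^2$.

Since $1/x_l\le K\sqrt N$, Fact 1 in the Appendix gives a sup-norm cover of radius $x_l/8$ whose logarithmic size is at most $CLd\,x_l^{-2}\log^2(2NT)$. Group policies by their nearest center. On each group, $A^i[s,r]$ varies by at most $2^{j-1}x_l\le x_l(r-s+1)$. Let $\mathcal P_{B,l}$ be the common refinement of these groupings at levels $1,\dots,l$. Summing a geometric series gives (P2).

*Step 3: Approximating the unsold set.* For $s\in\Gamma_j(r)$, let $A^+_l[s,r]$ be the supremum of $A[s,r]$ over the cell of $\mathcal P_{B_j(r),l}$ that contains θ. For each product and policy, define

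$$S_{j,l}=\{(r,z)\in U: z\le A^+_l[s,r]-D[s,r-1]\text{ for some }s\in\Gamma_j(r)\},$$

$$F_{j,l}=U\setminus\bigcup_{k=0}^jS_{k,l},\qquad G_{j,l}=F_{j,l}\setminus F_{j,l-1}\quad(l\ge1).$$

In particular $F_{-1,l}=U$. As $l$ increases, $S_{j,l}$ shrinks and $F_{j,l}$ grows. At $l=0$ neither depends on θ.

Let $B$ have scale $j$, so that $e_j$ is constant on $B$. Start an empty system at step $e_j$, and add $x$ to each delivery up to the end of $B$. There are at most $2|B|$ such deliveries. Let $F^B(x)$ be the units of $U_B$ that this system fails to sell. By (P1) and Proposition 1,

$$F^B(x_l)\subseteq F_{j,l}\cap U_B\subseteq F^B(0),\qquad |F^B(0)\setminus F^B(x)|\le2|B|x.\tag{3}$$

Consequently,

$$|G_{j,l}\cap U_B|\le2|B|\,x_{l-1}.\tag{4}$$

The recursion rests on the disjoint decomposition

$$G_{j,l}=\bigsqcup_{k=0}^j\big(E_k\cap F_{k-1,l-1}\big),\qquad E_k=S_{k,l-1}\setminus\bigcup_{k'=k}^jS_{k',l}.\tag{5}$$

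To check it, classify a unit of $G_{j,l}$ by the least $k$ for which it lies in $S_{k,l-1}$. It then lies in the $k$th piece and in no other. Conversely, a unit of the $k$th piece lies in $F_{k-1,l-1}\subseteq F_{k-1,l}$ and avoids $S_{k,l},\dots,S_{j,l}$, so it lies in $F_{j,l}$. It also lies in $S_{k,l-1}$, so it is outside $F_{j,l-1}$. The same reasoning shows that the $k$th piece is contained in $G_{k,l}$.

*Step 4: Induction on the accuracy.* Put $P=K^3b$. Let $B$ be any block, let $j\ge-1$ be at most its scale, and let $\lambda>0$. Let $w^i:U^i\to[0,1]$ be measurable weights that vanish outside $U^i_B$ and depend on neither θ nor $g$. We claim that

$$\mathbb E\sup_\theta\sum_i(g_i-\lambda)\,w^i(F^i_{j,l})\le\frac{P|B|}{\lambda x_l}\qquad(0\le l\le l^*),\tag{6}$$

$$\mathbb E\sup_\theta\sum_i(g_i-\lambda)\,w^i(G^i_{j,l})\le\frac{P|B|}{2\lambda x_l}\qquad(1\le l\le l^*).\tag{7}$$

For $l=0$ the sets are fixed, so the left side of (6) is nonpositive. Suppose (6) holds at level $l-1$ for all choices of $B,j,\lambda$ and $w$. Split $G_{j,l}$ by (5), and split its $k$th piece among the blocks $B'\subseteq B$ of scale $k$. Fix $k$ and $B'$, and let

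$$f_i(\theta)=w^i\big(U^i_{B'}\cap E^i_k\cap F^i_{k-1,l-1}\big).$$

The piece lies in $G_{k,l}$, so (4) gives $0\le f_i\le\beta:=2|B'|x_{l-1}$.

Consider the common refinement of the partitions $\mathcal P_{B'',l}$ over the at most $m+1$ blocks $B''\supseteq B'$. By (P2), its logarithmic size is at most $(m+1)b/x_l^2$. On each of its cells, the sets $U^i_{B'}\cap E^i_k$ are constant, for all $i$ at once. On that cell we can thus write $f_i=\tilde w^i(F^i_{k-1,l-1})$ with fixed weights $\tilde w^i$ supported in $U^i_{B'}$. Enlarging the cell to Θ and applying the induction hypothesis gives

$$\mathbb E\sup_{\theta\in\text{cell}}\sum_i(g_i-\lambda/2)f_i(\theta)\le\frac{2P|B'|}{\lambda x_{l-1}}.$$

Proposition 2 in the Appendix combines the cells. Since $x_{l-1}=Kx_l$ and $m+1=K/8$,

$$\mathbb E\sup_\theta\sum_i(g_i-\lambda)f_i(\theta)\le\frac{2P|B'|}{\lambda x_{l-1}}+\frac{\beta(m+1)b}{\lambda x_l^2}=\frac{|B'|}{\lambda x_l}\left(\frac{2P}{K}+\frac{K^2b}{4}\right).$$

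Sum over $B'$ and over the at most $K/8$ values of $k$. The total is at most $\frac{|B|}{\lambda x_l}\left(\frac P4+\frac P{32}\right)$, which proves (7). Finally, $F_{j,l}=F_{j,l-1}\sqcup G_{j,l}$ and $1/K+1/2\le1$, so (6) holds at level $l$.

*Step 5: Summing the levels.* Apply (7) and (4) to the block $\{1,\dots,M\}$, with $w=q$. For every $\lambda>0$,

$$\mathbb E\sup_\theta\sum_ig_i\,q^i(G^i_{m,l})\le\frac{PM}{2\lambda x_l}+2\lambda NMKx_l.$$

The best λ makes the right side $2MK^2\sqrt{bN}$. By (3), $F(\theta)$ is the disjoint union of the fixed set $F_{m,0}$, the sets $G_{m,1},\dots,G_{m,l^*}$, and a remainder of measure at most $2M/\sqrt N$. Therefore

$$\mathbb E\sup_\theta\sum_ig_i\,q^i(F^i(\theta))\le2l^*MK^2\sqrt{bN}+2M\sqrt N.$$

Since $M\le2T$, $K\le C\log(2T)$ and $l^*\le C\log(2N)$, this proves (2). ∎

Theorem 1 shows that, when orders do not cross, backtesting $T$ separately trained order rules has the same guarantee as evaluating one of them in a regression problem, up to logarithms.

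Rare long delays do little harm. By Proposition 1, replacing $v_t$ by $\min(v_t,L)$ changes a product's revenue by at most $\bar p\bar a$ for each order affected. Assumption 1 can therefore be dropped, for any choice of $L$, if ρ is increased by $\frac{2\bar p\bar a}{NT}\sum_{i,t}\mathbb P(v^i_t>L)$.

### 4.2 Partially Observed Case

Let $\mathbb P^i_M$ be the conditional law of $H^i$ given $O^i$, and let $\hat{\mathbb P}^i_M$ be the law supplied by an imputation model. The backtest of [11] is

$$\tilde J(\theta)=\frac1N\sum_i\mathbb E^{\hat{\mathbb P}^i_M}\big[\hat J^i(\theta)\big].$$

The bound (1) assumes that the average total variation distance between $\mathbb P^i_M$ and $\hat{\mathbb P}^i_M$ is at most $\epsilon_{\rm sup}$. We use a weaker measure of accuracy.

**Definition (Local forecast error).** For $h\ge0$, trajectories $H$ and $H'$ are *$h$-close at $t$* if $(p_t,c_t)=(p'_t,c'_t)$ and, for every $s\le t$,

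$$\frac{|D[s,t]-D'[s,t]|}{\bar a}+\#\{k:\text{exactly one of }k+v_k,\ k+v'_k\text{ lies in }[s,t]\}\le h\,(t-s+1).$$

Let $\epsilon^i_t(h)$ be the infimum, over couplings of $\mathbb P^i_M$ and $\hat{\mathbb P}^i_M$, of the probability that the pair is not $h$-close at $t$. Set $\epsilon_{\rm loc}(h)=\frac1{NT}\sum_{i,t}\epsilon^i_t(h)$.

A different coupling may be used for each $t$. A maximal coupling of whole trajectories shows that $\epsilon_{\rm loc}(h)\le\epsilon_{\rm loc}(0)\le\epsilon_{\rm sup}$.

**Theorem 2.** *Under Assumptions 1 and 2, for any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_{\theta\in\Theta}|J(\theta)-\tilde J(\theta)|\le T\left(\inf_{h\ge0}\big\{\Delta\,\epsilon_{\rm loc}(h)+2\bar p\bar ah\big\}+\epsilon_{\rm stat}\right).$$

**Proof:** Following [11], we pass through $\bar J(\theta)=\frac1N\sum_i\mathbb E[\hat J^i(\theta)\mid O^i]$. By independence, $\bar J$ is the conditional expectation of $\hat J$ given all records. Jensen's inequality therefore carries the expectation bounds of Theorem 1 over to $\bar J$. The same concentration argument, applied to the independent records, gives $\sup_\theta|J-\bar J|\le T\epsilon_{\rm stat}$ with probability at least $1-\delta$.

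To bound $|\bar J-\tilde J|$, fix $h$, θ, a product and its record. This fixes the orders. By Proposition 1, the demand lost in period $t$ is

$$\ell_t(H)=\Big(\min_{s\le t}\big(D[s,t]-A[s,t]\big)\Big)^+.$$

Let $\ell^h_t(H)$ be the demand lost when $\bar ah$ extra units arrive in every period, and put $\zeta_t=\ell_t-\ell^h_t$. Proposition 1 gives $\zeta_t\ge0$ and $\sum_t\zeta_t\le\bar ahT$ on every trajectory.

Suppose $H$ and $H'$ are $h$-close at $t$. Then $D_t-D'_t\le\bar ah$, and for all $s\le t$,

$$D[s,t]-A[s,t]\ge D'[s,t]-A'[s,t]-\bar ah(t-s+1).$$

Hence $\ell_t(H)\ge\ell^h_t(H')$. Since $y_t=D_t-\ell_t$, it follows that $y_t-y'_t\le\bar ah+\zeta_t(H')$. For an arbitrary pair of trajectories we conclude that

$$\gamma^t\big(R_t(H)-R_t(H')\big)\le\bar p\big(\bar ah+\zeta_t(H')\big)+\Delta\,\mathbf 1\{\text{not $h$-close at }t\}.$$

Take expectations, and minimize over couplings separately for each $t$. The mean of $\zeta_t(H')$ does not depend on the coupling. Summing over $t$ and averaging over products gives

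$$\bar J(\theta)-\tilde J(\theta)\le T\big(2\bar p\bar ah+\Delta\,\epsilon_{\rm loc}(h)\big).$$

Exchanging $H$ and $H'$ gives the same bound on $\tilde J-\bar J$. ∎

Taking $h=0$ shows that Theorem 2 is never weaker than (1) in this model. A policy that maximizes $\tilde J$ is within twice the bound of the best policy in Θ. In the two examples below, only demand is imputed.

**Illustrative Example: Point forecasts.** If the missing demand has a continuous law, a point forecast has total variation error one, and (1) says nothing. Suppose the forecast $D'$ satisfies $\mathbb E\sum_t|D_t-D'_t|\le\eta\bar aT$, conditionally on each record. Every period at which closeness fails ends an interval on which $|D_u-D'_u|$ averages more than $\bar ah$. Selecting such intervals greedily from the right covers all these periods by disjoint intervals. Hence $\epsilon_{\rm loc}(h)\le\eta/h$, and the imputation error per period is at most $(\Delta+2\bar p\bar a)\sqrt\eta$ for every $T$.

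**Illustrative Example: Short windows.** Suppose that under each law, with probability at least $1-\eta$, every trailing demand average at $t$ over more than $w$ periods is within $\bar ah/2$ of a fixed value. That value may depend on the window but is the same for both laws. Couple the last $w$ demands maximally. Then $\epsilon^i_t(h)$ is at most $2\eta$ plus the total variation error for these $w$ demands alone.

## 5 Lower Bounds

Both results below use independent, identically distributed and fully observed products, with $\gamma=1$. They share a reduction to classification.

Suppose a product is determined by a type $X$ and a sign ξ. Suppose its total reward is a constant plus $\alpha\,\xi\,b_\theta(X)$, where the functions $b_\theta$ take values in $\{0,1\}$ and shatter $V$ types. With the label $Y=(1+\xi)/2$, we have $\mathbf 1\{b_\theta(X)\ne Y\}=Y-\xi b_\theta(X)$. So the suboptimality of a policy is α times its excess classification error.

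By Fact 2 in the Appendix, if $N\ge V$, every rule for selecting $\hat\theta\in\Theta$ has

$$\mathbb E\big[\max_\theta J(\theta)-J(\hat\theta)\big]\ge c\,\alpha\sqrt{V/N}\tag{8}$$

under some law of $(X,\xi)$. Apply this to the maximizer of an arbitrary estimator $J^\dagger$ of $J$. It follows that $\mathbb E\max_\theta|J^\dagger-J|$ is at least half the right side of (8).

**Theorem 3.** *For every integer $\nu\ge1$ there is $c_\nu>0$ with the following property. Let $T\ge2$, $1\le L\le T$, $d\ge1$ and $N\ge Ld$ be integers. There are a finite policy class and a family of laws satisfying Assumptions 1 and 2, with $\bar a=\bar p=\bar c=1$ and $\Delta=2$, such that every estimator $J^\dagger$ has*

$$\mathbb E\max_\theta|J^\dagger(\theta)-J(\theta)|\ge c_\nu\,T\,L^{-1/\nu}\sqrt{\frac{Ld}{N}}$$

*under some law in the family. The same bound holds for the expected suboptimality of any rule that selects a policy from the class.*

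**Proof:** Each product starts empty, has unit cost $1/2$, and carries a covariate $u\in\{1,\dots,d\}$. Every order rule will be a $\{0,1\}$-valued function of $u$. If $n_u$ of $n$ records have covariate $u$, the expectation in Assumption 2 is at most $\sum_u\sqrt{n_u}\le\sqrt{dn}$, as required.

Suppose first that $L<2^{\nu+1}$. Take unit demands, unit lead times and the constant price $(1+\xi)/2$. For $\theta\in\{0,1\}^d$, order $\theta_u$ in every period but the last. Then (8) applies with $V=d$ and $\alpha=(T-1)/2$, which suffices.

Otherwise, let $Q\ge2$ be the largest power of two with $2Q^\nu\le L$, and put $n=Q^\nu>L/2^{\nu+1}$. Divide the horizon into $\lfloor T/(2n)\rfloor$ cycles of $2n$ periods, and leave any remaining periods idle. In each cycle, the first $n$ periods have no demand and are labelled by the points of $\mathbb F_Q^\nu$. The last $n$ periods have unit demand.

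*Policies.* A policy is a list $\theta=(f_1,\dots,f_d)$ of polynomials on $\mathbb F_Q^\nu$ of total degree at most $Q-2$. In the period labelled $x$, it orders $b_\theta(u,x)=\operatorname{tr}f_u(x)\in\{0,1\}$, where $\operatorname{tr}$ is the trace onto $\mathbb F_2$. In all other periods it orders nothing, and there we set the lead time to one.

We have $\sum_{s\in\mathbb F_Q}s^e=0$ for $0\le e\le Q-2$. So the bits $b_\theta(u,\cdot)$ have an even sum on every affine line. The polynomials form a space of functions of dimension

$$k=\binom{Q-2+\nu}{\nu},\qquad \frac{n}{2^\nu\,\nu!}\le k\le n.$$

Their values can be prescribed freely on some set of $k$ points. Hence the functions $b_\theta$ shatter $V=kd\le N$ types $(u,x)$.

*Lead times and prices.* Consider a product of type $(u,x)$ and sign ξ. The $(n-1)/(Q-1)$ lines through $x$ split the other points into groups of size $Q-1$. Split periods $n+1,\dots,2n-1$ of each cycle into segments of length $Q-1$, one for each group. All orders of a group arrive at the start of its segment.

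Within a segment the prices are $1,0,1,\dots$ if $\xi=1$, and $0,1,0,\dots$ if $\xi=-1$. The order labelled $x$ arrives in period $2n$ and is sold at cost. All other prices are zero. Every lead time is less than $2n\le L$, so Assumption 1 holds.

*Rewards.* If a group orders $z$ units in total, they are all sold in its segment, for a profit of $\xi\,(z\bmod2)/2$. The parity condition on the line gives $z\bmod2=b_\theta(u,x)$. The total reward is therefore $\alpha\,\xi\,b_\theta(u,x)$, with

$$\alpha=\left\lfloor\frac T{2n}\right\rfloor\frac{n-1}{2(Q-1)}\ge\frac{T}{8Q}\ge\frac{T}{8L^{1/\nu}}.$$

Since $V\ge Ld/(2^{2\nu+1}\nu!)$, the result follows from (8). ∎

As ν is arbitrary, the exponents of $T$, $L$, $d$ and $N$ in Theorem 1 are optimal. At $L=T$, the horizon dependence of (1) is essentially unavoidable.

The next result concerns feedback from the simulated inventory.

**Theorem 4.** *Let $T$ be a multiple of four, $N\ge T$, and all lead times equal to one. Consider the base-stock policies $a_t=(S_t-W_t)^+$ with $S\in\{4,5,6\}^T$. Every estimator $J^\dagger$ has $\mathbb E\max_S|J^\dagger(S)-J(S)|\ge cT\sqrt{T/N}$ under some law with demands in $[0,4]$, prices in $[0,1]$ and zero costs.*

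**Proof:** It suffices to treat a subclass. Choose bits $e_2,\dots,e_{T/2}$, set all other $e_t$ to zero, and let $S_t=4+e_t+e_{t+1}$. The initial inventory is 2. A product of type $x\in\{2,\dots,T/2\}$ has demand 2 in period $x$ and demand 4 in every other period.

Whenever $W_t\le S_t$, we have $W_{t+1}=S_t-\min(W_t,D_t)$. By induction, $W_t\in[1,4]$ and

$$W_t=2+e_t\quad(t\le x),\qquad W_t=2+e_t+(-1)^{t-x-1}e_x\quad(t>x).$$

Let $p_t=0$ for $t\le T/2$, and $p_t=(1+\xi(-1)^{t-x-1})/2$ afterwards. The total reward is $T/2+\xi e_xT/4$. Apply (8) with $\alpha=T/4$ and $V=T/2-1$. ∎

Here feedback carries an early parameter into every later order. Theorems 1 and 2 do cover a fully observed policy that reads its simulated inventory. For such a policy, however, $d$ is the complexity of the whole map from the record to the order, and it can grow with $T$.

## 6 Conclusion

For lost-sales systems with bounded orders, the sample complexity of backtesting is governed by one period's order rule and by the window in which orders cross. The imputation model needs to be accurate only locally in time. These gains use the inventory dynamics, whereas (1) holds for any bounded reward. We have not determined whether the logarithms in Theorem 1 can be removed, and we make no claim that the imputation term is optimal.

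## Appendix: Auxiliary Results

Besides symmetrization, scalar contraction and standard concentration inequalities, we use three published results.

**Fact 1** ([1]; [3, Theorem 12.8]). Let a class of $[0,1]$-valued functions on $n$ points have fat-shattering dimension at most $V$ at margin $\epsilon/4$, where $0<\epsilon<1$. Then it has a sup-norm cover of radius ε with logarithmic size at most $C(1+V)\log^2(2n/\epsilon)$.

**Fact 2** ([3, Chapter 5]). Suppose a class of binary classifiers shatters $V\ge1$ points, and $N\ge V$. For every learning rule using $N$ independent labelled examples, some law on these points and their labels makes the expected excess error over the best classifier in the class at least $c\sqrt{V/N}$.

**Fact 3** ([4], the dual form of [16]). For a standard Gaussian vector $g\in\mathbb R^N$ and a Lipschitz function φ,

$$\mathbb E\exp\Big(\inf_y\big\{\varphi(y)+\tfrac12\|g-y\|_2^2\big\}\Big)\le\exp\big(\mathbb E\varphi(g)\big).$$

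**Proposition 2.** *Let $f:\Theta\to[0,\beta]^N$, let $\Theta_1,\dots,\Theta_n$ partition Θ, and let $\lambda,\beta>0$. Then*

$$\mathbb E\sup_{\theta\in\Theta}\sum_i(g_i-\lambda)f_i(\theta)\le\max_{k\le n}\mathbb E\sup_{\theta\in\Theta_k}\sum_i\Big(g_i-\frac\lambda2\Big)f_i(\theta)+\frac{\beta\log n}{\lambda}.$$

**Proof:** Let μ be the maximum on the right, and put $\eta=\lambda/\beta$. Define

$$\varphi_k(y)=\eta\sup_{\theta\in\Theta_k}\sum_i\Big(y_i-\frac\lambda2\Big)f_i(\theta),\qquad Z_k=\sup_{\theta\in\Theta_k}\sum_i(g_i-\lambda)f_i(\theta).$$

For each $\theta\in\Theta_k$, completing the square gives

$$\inf_y\big\{\varphi_k(y)+\tfrac12\|g-y\|_2^2\big\}\ge\eta\sum_i\Big(g_i-\frac\lambda2\Big)f_i(\theta)-\frac{\eta^2}2\sum_if_i(\theta)^2\ge\eta\sum_i(g_i-\lambda)f_i(\theta),$$

where the last step uses $\eta f_i^2\le\lambda f_i$. By Fact 3, $\mathbb Ee^{\eta Z_k}\le e^{\eta\mu}$. Jensen's inequality now gives

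$$\mathbb E\max_kZ_k\le\frac1\eta\log\sum_k\mathbb Ee^{\eta Z_k}\le\mu+\frac{\log n}{\eta}.\qquad∎$$
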